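\documentclass[a4paper,11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}
\newtheorem{lem}{Lemma}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bep}{\boldsymbol{\epsilon}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\norm}[1]{\Vert #1\Vert_2}

\title{Separation by tilted correlation via a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

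\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Cho and Fryzlewicz that tilted correlation separates the relevant from the irrelevant variables of a high-dimensional linear model. We prove the whole theorem, under its original assumptions, from one inequality which holds for every variable and for both rescalings. The inequality is obtained by comparing the error in each tilted correlation with the length of the corresponding residual vector. The proof has no division into cases, and its probabilistic part consists of elementary Gaussian tail bounds. We also show by example that two companion theorems of the same authors are false as stated, and that our argument proves them once a missing eigenvalue assumption is added.
\end{abstract}

\vspace{10pt}
\textbf{keywords:} variable selection, tilted correlation, partial correlation, high-dimensional linear regression

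\section{Introduction}
\label{sec:intro}

Variable screening assigns a score to each covariate in a regression and retains those with large scores. Our setting is the linear model
\begin{equation}
\by=\bX\bbeta+\bep, \label{model}
\end{equation}
with response $\by\in\R^n$, design $\bX=(X_1,\ldots,X_p)$ and Gaussian noise $\bep$. The dimension $p$ may far exceed $n$, and the target is the small set $\cS=\{j:\beta_j\ne0\}$ of relevant variables.

The marginal correlation $X_j^T\by$, used as a score by \citet{fan2008}, mixes the effect of $X_j$ with the effects of the variables correlated with it. \citet{buhlmann2010} addressed this by means of partial correlations. \citet{cho2012}, henceforth CF, proposed to adjust each $X_j$ for just those variables whose sample correlation with it exceeds a threshold, and called the resulting score the \emph{tilted correlation}. It comes with two rescalings, which yield a least squares coefficient and a multiple of a partial correlation. Their main result (CF, Theorem 1) says that, with either rescaling, the scores of all irrelevant variables are asymptotically negligible beside those of the relevant ones.

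In this paper, we give a simpler proof of that result. The difficulty lies in the second rescaling, whose denominator is random and may be small. CF sort the variables according to how their conditioning sets meet $\cS$, and bound the denominator in each class. We observe instead that the error in the numerator has a bias part and a noise part, and that the residual norm in the denominator dominates both the remaining signal and the noise level. One chain of inequalities then handles all the variables and both rescalings.

Section \ref{sec:tilt} sets out the definitions, the idea and the results. Section \ref{sec:relation} compares the argument with earlier work and Section \ref{sec:conc} concludes. Proofs are given in the Appendix, where Appendix \ref{app:one} alone contains the complete proof of the main theorem.

\section{Tilted correlation: definition and properties}
\label{sec:tilt}

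\subsection{Notation and model}

The design is deterministic, its columns have unit Euclidean norm, and $c_{j,k}=X_j^TX_k$. The noise is $\bep\sim\mathcal{N}_n(\mathbf{0},n^{-1}\sigma^2\bI_n)$ with fixed $\sigma\in(0,\infty)$, and $\cS$ is non-empty. We write $\cJ=\{1,\ldots,p\}$ and $\bff=\bX\bbeta$, and $\bX_{\mathcal D}$ for the matrix of the columns indexed by $\mathcal D\subseteq\cJ$. The letter $C$ stands for positive constants which depend on neither $n$ nor $j$ and may change between occurrences.

\subsection{Definition and idea of the proof}
\label{sec:def}

Given a threshold $\pi_n$, let $\cC_j=\{k\ne j:|c_{j,k}|>\pi_n\}$, and let $\Pi_j$ be the orthogonal projection onto the span of $X_k$, $k\in\cC_j$. Put
\[
X_j^*=(\bI_n-\Pi_j)X_j,\qquad \by_j^*=(\bI_n-\Pi_j)\by,\qquad \bff_j^*=(\bI_n-\Pi_j)\bff.
\]
The tilted correlation is $c_j^*(s_j)=X_j^{*T}\by/s_j$, where $s_j$ is one of the following factors.
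\begin{description}
\item[Rescaling 1.] $s_j=\lambda_j\equiv\norm{X_j^*}^2=X_j^{*T}X_j$.
\item[Rescaling 2.] $s_j=\Lambda_j\equiv\lambda_j^{1/2}\norm{\by_j^*}/\norm{\by}$.
\end{description}
CF write these as $1-a_j$ and $\{(1-a_j)(1-a_{jy})\}^{1/2}$. A statement about $c_j^*$ with no argument refers to both choices.

The proof is organised around $m_j=|\cS\setminus\cC_j|$, the number of relevant variables that are not projected out. The error in $X_j^{*T}\by$ is at most of order $n^{-\gamma}(m_j+\sigma)$, with $\gamma$ as below, whereas $\norm{\by_j^*}$ is at least of order $\norm{\bff_j^*}+\sigma$. These expressions can be compared term by term. If $m_j$ were first replaced by its upper bound $|\cS|$, the variables with $m_j=0$, for which $\bff_j^*$ vanishes, would need an argument of their own.

\subsection{Separation properties}

We work under the assumptions of CF, with their numbering.
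\begin{itemize}
\item[(A1)] $|\cS|=O(n^\delta)$, where $\delta\in[0,1/2)$.
\item[(A2)] $\log p=O(n^\theta)$, where $\theta\in[0,1-2\gamma)$ and $\gamma\in(\delta,1/2)$.
\item[(A3)] $\pi_n=C_1n^{-\gamma}$ with $C_1>0$, and $\max_j|\cC_j|\le Cn^\xi$, where $\xi\in[0,2(\gamma-\delta))$.
\item[(A4)] $\max_{j\in\cS}|\beta_j|<M$ for a constant $M$, and $n^\mu\min_{j\in\cS}|\beta_j|\to\infty$, where $\mu\in[0,\gamma-\delta-\xi/2)$.
\item[(A5)] $\min_j\lambda_j>\alpha$ for a constant $\alpha\in(0,1)$.
\item[(A6)] $n^\kappa\min_{j:\,\cS\nsubseteq\cC_j}\norm{\bff_j^*}^2/\norm{\bff}^2\to\infty$, where $\kappa/2+\mu\in[0,\gamma-\delta-\xi/2)$.
\end{itemize}
The minimum in (A6) includes every $j\in\cS$ and is at most one, so $\kappa>0$. We set
\[
\eta=\gamma-\delta-\kappa/2,
\]
and note that $\eta>\mu+\xi/2$ by (A6).

\subsubsection{Scenario 1}

The main theorem concerns designs with the following property.

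\begin{cond}
\label{cond:one}
$|(\Pi_jX_j)^TX_k|\le Cn^{-\gamma}$ whenever $j\in\cJ$ and $k\in\cS\setminus(\cC_j\cup\{j\})$.
\end{cond}

\begin{thm}
\label{thm:one}
Assume (A1)--(A6) and Condition \ref{cond:one}. There are events $\cE_n$ with $\sum_n\p(\cE_n^c)<\infty$ such that, for all large $n$, on $\cE_n$,
\begin{equation}
\left|c_j^*(s_j)-\frac{\lambda_j}{s_j}\,\beta_j\right|\le Cn^{-\eta}
\qquad\mbox{for all } j\in\cJ \mbox{ and } s_j\in\{\lambda_j,\Lambda_j\}.
\label{main}
\end{equation}
Consequently, on these events and with either rescaling,
\begin{itemize}
\item[(a)] $n^\mu\max_{k\notin\cS}|c_k^*|\to0$;
\item[(b)] $n^\mu\min_{j\in\cS}|c_j^*|\to\infty$;
\item[(c)] $\max_{k\notin\cS}|c_k^*|\big/\min_{j\in\cS}|c_j^*|\to0$;
\item[(d)] $\max_{j\in\cS}|c_j^*(\lambda_j)/\beta_j-1|\to0$.
\end{itemize}
\end{thm}

Statements (a)--(d) make up Theorem 1 of CF. The limits hold at deterministic rates on $\cE_n$, and hence in probability. By the Borel--Cantelli lemma they also hold almost surely, however the models for different $n$ are placed on one probability space.

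\subsubsection{Scenarios 2 and 3}

CF state two companion results on separation within the smaller set $\cK=\cS\cup\bigcup_{j\in\cS}\cC_j$, in which Condition \ref{cond:one} is replaced by one of the following.

\begin{cond}
\label{cond:two}
$\cC_j\cap\cC_k=\emptyset$ whenever $k\in\cS$ and $j\in\cK\setminus(\cC_k\cup\{k\})$.
\end{cond}

\begin{cond}
\label{cond:three}
$\cC_j\cap\cC_k=\emptyset$ whenever $k\in\cS$ and $j\in\cK\setminus(\cC_k\cup\cS)$; in addition, $n^\mu\min_{j\in\cS}|X_j^{*T}\bff|\to\infty$.
\end{cond}

With the indices restricted to $\cK$, their Theorem 2 asserts (a)--(d) under (A1)--(A6) and Condition \ref{cond:two}, and their Theorem 3 asserts (a)--(c) under (A1)--(A6) and Condition \ref{cond:three}. These hypotheses are not sufficient.

\begin{prop}
\label{prop:ex}
There is a sequence of models with $\cK=\cJ$ which satisfies (A1)--(A6) and Conditions \ref{cond:two} and \ref{cond:three}, and in which, for either rescaling, the ratio in (c) exceeds $1/5$ with probability tending to one.
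\end{prop}

The proofs of those two theorems use the bound $\norm{\Pi_jX_k}\le Cn^{-(\gamma-\xi/2)}$, which can fail when the columns indexed by $\cC_j$ are nearly dependent. It is restored by the next assumption.
\begin{itemize}
\item[(A7)] There is a constant $\tau>0$ such that the eigenvalues of $\bX_{\cC_j}^T\bX_{\cC_j}$ are at least $\tau$ for all $j\in\cK$ with $\cC_j\ne\emptyset$.
\end{itemize}
CF discuss a condition of this kind in their Appendix D, as a means of verifying (A5) and (A6), but do not assume it in their theorems.

\begin{thm}
\label{thm:two}
Assume (A1)--(A7), and restrict the maxima in (a) and (c) to $k\in\cK\setminus\cS$. On the events $\cE_n$, Condition \ref{cond:two} implies (a)--(d), and Condition \ref{cond:three} implies (a)--(c).
\end{thm}

\section{Relation to earlier work}
\label{sec:relation}

The only earlier proof of Theorem \ref{thm:one} that we know of is the one in Appendix A of CF. From it we retain the decomposition of $X_j^{*T}\by$ into signal, bias and noise, the bound on each bias summand, and the union bound for $X_j^{*T}\bep$.

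The proofs differ in what follows. CF distinguish whether $\cS\setminus\{j\}\subseteq\cC_j$; if so, they treat the rescalings separately, and for the second they further distinguish whether $\cS\subseteq\cC_j$. This leads to three lower bounds on $\Lambda_j$. One combines a uniform estimate of $\norm{\Pi_j\bep}$ with Lemma 3 of \citet{fan2008}. The other two pass from (A6), which concerns $\bff$, to the corresponding statement for $\by$, a step which is not written out there. Here, all of this is replaced by the displays (\ref{laplace}) and (\ref{chain}) below, which include that step. Table \ref{table:comp} lists the differences.

\begin{table}[ht]
\caption{The two proofs of Theorem \ref{thm:one}.}
\label{table:comp}
\centering
\begin{tabular}{l|c|c}
\hline\hline
 & CF & Appendix \ref{app:one}\\
\hline
classes of variables in bounding $\Lambda_j$ & three & one\\
the two rescalings & partly separate & together\\
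uniform estimate of $\norm{\Pi_j\bep}$ & needed & not needed\\
quoted lemmas & one & none\\
\hline\hline
\end{tabular}
\end{table}

The calculation (\ref{laplace}) is the classical Chernoff bound for the lower tail of a non-central chi-squared variable, and we claim no novelty for it; see \citet{birge2001} for a sharper form. The simplification comes from keeping both the non-centrality and the degrees of freedom in that bound, and matching them with the bias and the noise.

Later work has obtained screening guarantees for related scores. \citet{he2018} use semi-partial correlations within blocks of the thresholded sample covariance matrix, under a sparse eigenvalue condition. \citet{xiong2026} use least squares coefficients on neighbourhoods selected by the Lasso. Neither score involves division by the residual norm of the response, which is the source of the difficulty in Theorem \ref{thm:one}.

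\section{Conclusions}
\label{sec:conc}

We close with a summary of what has been shown.
\begin{itemize}
\item All the assertions of the main theorem of CF follow from the single bound (\ref{main}), which also supplies a rate and almost sure convergence.
\item The size of the conditioning sets enters that proof only through $|\cC_j|\le n/2$, and the signal strength only through $\mu<\eta$. The exponent $\xi$ therefore has no role in Scenario 1.
\item The results stated for Scenarios 2 and 3 need a further assumption. Under (A7), they follow from the same proof with $\eta-\xi/2$ in place of $\eta$.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:one}}
\label{app:one}

We first specify the event $\cE_n$; the remaining argument is deterministic. Throughout, $n$ is large. In particular $|\cC_j|\le n/2$ for all $j$, since $\xi<1$ in (A3).

\begin{lem}
\label{lem:one}
Let $\cE_n$ be the event that, for all $j\in\cJ$,
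\begin{equation}
|X_j^{*T}\bep|\le\sigma n^{-\gamma},\qquad
\norm{\bep}\le2\sigma,\qquad
\max\{\norm{\bff_j^*},\sigma\}\le2\norm{\by_j^*}.
\label{event}
\end{equation}
Under (A2)--(A3), $\sum_n\p(\cE_n^c)<\infty$.
\end{lem}

\begin{proof}
Fix $j$ and let $Z$ be standard normal. As $\norm{X_j^*}\le1$, the first inequality fails with probability at most $\p(|Z|>n^{1/2-\gamma})\le2\exp(-n^{1-2\gamma}/2)$. As $\E e^{Z^2/4}=\sqrt2$, the second fails with probability $\p(\chi_n^2>4n)\le(\sqrt2/e)^n$, by Markov's inequality.

In an orthonormal basis of the range of $\bI_n-\Pi_j$, the variable $T=n\norm{\by_j^*}^2/\sigma^2$ is a sum of squares of $r\ge n/2$ independent normal variables of unit variance, whose squared means add up to $\nu=n\norm{\bff_j^*}^2/\sigma^2$. Completing the square gives $\E e^{-(Z+b)^2/2}=2^{-1/2}e^{-b^2/4}$. Hence the third inequality fails with probability at most
\begin{equation}
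\p\left(T<\frac{\nu+n}{4}\right)\le e^{(\nu+n)/8}\,\E e^{-T/2}
=e^{(\nu+n)/8}\,2^{-r/2}e^{-\nu/4}\le(e/4)^{n/8}.
\label{laplace}
\end{equation}
By (A2), all three bounds remain summable in $n$ after multiplication by $p$.
\end{proof}

Now work on $\cE_n$, take any $j\in\cJ$, and recall that $m_j=|\cS\setminus\cC_j|$. Since $X_j^*$ is orthogonal to $X_k$ for $k\in\cC_j$,
\[
R_j\equiv X_j^{*T}\by-\lambda_j\beta_j=\sum_{k\in\cS\setminus(\cC_j\cup\{j\})}\beta_kX_j^{*T}X_k+X_j^{*T}\bep.
\]
In this sum, $|X_j^{*T}X_k|\le\pi_n+|(\Pi_jX_j)^TX_k|\le Cn^{-\gamma}$ by Condition \ref{cond:one}, and $|\beta_k|<M$. Thus
\begin{equation}
|R_j|\le Cn^{-\gamma}(m_j+\sigma).
\label{numerator}
\end{equation}
Assumption (A6) applies exactly when $m_j\ne0$, so $m_j\norm{\bff}\le m_jn^{\kappa/2}\norm{\bff_j^*}$ holds for every $j$. Also, each of $m_j\le|\cS|$, $\norm{\bff}\le M|\cS|$ and $\sigma$ is at most $Cn^\delta$. Using $\norm{\by}\le\norm{\bff}+2\sigma$ at the start and the last inequality of (\ref{event}) at the end, we obtain
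\begin{align}
(m_j+\sigma)\norm{\by}
&\le m_j\norm{\bff}+\sigma\left(2m_j+\norm{\bff}+2\sigma\right)\nonumber\\
&\le Cn^\delta\left(n^{\kappa/2}\norm{\bff_j^*}+\sigma\right)
\le Cn^{\delta+\kappa/2}\norm{\by_j^*}.
\label{chain}
\end{align}
By (A5), both rescaling factors satisfy $\alpha\norm{\by_j^*}/\norm{\by}\le s_j\le1$. Therefore (\ref{numerator}) and (\ref{chain}) give
\[
\left|c_j^*(s_j)-\frac{\lambda_j}{s_j}\,\beta_j\right|=\frac{|R_j|}{s_j}
\le Cn^{-\gamma}\,\frac{(m_j+\sigma)\norm{\by}}{\norm{\by_j^*}}\le Cn^{-\eta},
\]
which is (\ref{main}).

Finally, $n^{-\eta}=o(n^{-\mu})$. Taking $\beta_j=0$ in (\ref{main}) gives (a). Since $\lambda_j/s_j>\alpha$, we have $|c_j^*|\ge\alpha|\beta_j|-Cn^{-\eta}$, and (A4) gives (b). Dividing (a) by (b) gives (c). Taking $s_j=\lambda_j$ in (\ref{main}) and dividing by $|\beta_j|$ gives (d), again by (A4).
\hfill$\square$

\section{Proof of Proposition \ref{prop:ex}}

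Take $\pi_n=n^{-1/4}$, $d=\lceil n^{1/4}/2\rceil$ and $p=d+1$. For large $n$ we have $d\ge2$ and $1/(2d)\le\pi_n<1/d$. With $\bone$ the $d$-vector of ones, let
\[
\bG=\frac{d+1}{d}\,\bI_d-\frac1d\,\bone\bone^T,\qquad\mbox{so that}\qquad
\bG\bone=\frac1d\,\bone,\qquad \bG^{-1}=\frac{d}{d+1}\left(\bI_d+\bone\bone^T\right).
\]
This matrix is positive definite with unit diagonal. Choose $X_1,\ldots,X_d\in\R^n$ with Gram matrix $\bG$, choose $\bw$ orthogonal to them with $\norm{\bw}^2=3/4$, and put
\[
X_p=\frac12\sum_{j=1}^dX_j+\bw,\qquad
\bff=-X_1+4X_p=X_1+2\sum_{j=2}^dX_j+4\bw.
\]
That is, $\cS=\{1,p\}$, $\beta_1=-1$ and $\beta_p=4$. We have $\norm{X_p}=1$, and $c_{j,k}=-1/d$ and $c_{j,p}=1/(2d)$ for distinct $j,k\le d$. Hence $\cC_j=\{1,\ldots,d\}\setminus\{j\}$ for $j\le d$, $\cC_p=\emptyset$ and $\cK=\cJ$. For $j\le d$, the vector $X_j^*$ is orthogonal to $\bw$ and to the other $X_k$, $k\le d$, and $\lambda_j=1/(\bG^{-1})_{j,j}=(d+1)/(2d)$. It follows that
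\begin{equation}
X_1^{*T}\bff=\lambda_1>\frac12,\qquad X_2^{*T}\bff=2\lambda_2>1,\qquad X_p^{*T}\bff=4-\frac1{2d}.
\label{example}
\end{equation}

Assumptions (A1)--(A5) hold with $\delta=0$, $\gamma=\theta=\xi=1/4$, $\mu=1/16$ and $\alpha=1/2$. For every $j$ we have $\norm{\bff_j^*}^2\ge\norm{4\bw}^2=12$, while $\norm{\bff}\le5$. So (A6) holds with $\kappa=1/16$, because $\kappa/2+\mu=3/32<1/8$. Every pair $j,k$ considered in Conditions \ref{cond:two} and \ref{cond:three} contains the index $p$, and $\cC_p$ is empty. Together with (\ref{example}), this verifies both conditions.

On the event $\cE_n$ of Lemma \ref{lem:one}, for either rescaling, $s_2\le1$ and $s_p=1$ give
\[
|c_2^*|\ge1-\sigma n^{-1/4},\qquad |c_p^*|\le4+\sigma n^{-1/4}.
\]
As $2\notin\cS$ and $p\in\cS$, the ratio in (c) exceeds $1/5$ for large $n$.
\hfill$\square$

\medskip
In this example $c_1^*(\lambda_1)\to1$ and $c_2^*(\lambda_2)\to2$, so an irrelevant variable even outranks a relevant one. There is no conflict with Theorem \ref{thm:one}: Condition \ref{cond:one} fails, since $(\Pi_2X_2)^TX_p=1/(2d)-\lambda_2/2\to-1/4$.

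\section{Proof of Theorem \ref{thm:two}}

Let $j\in\cK$ under Condition \ref{cond:two}, or $j\in\cK\setminus\cS$ under Condition \ref{cond:three}, and let $k\in\cS\setminus(\cC_j\cup\{j\})$. By symmetry $j\notin\cC_k$, so the condition gives $\cC_j\cap\cC_k=\emptyset$. Thus $|c_{l,k}|\le\pi_n$ for every $l\in\cC_j$, and by (A7) and (A3),
\[
|(\Pi_jX_j)^TX_k|^2\le\norm{\Pi_jX_k}^2\le\tau^{-1}\sum_{l\in\cC_j}c_{l,k}^2\le Cn^{\xi-2\gamma}.
\]
Consequently (\ref{numerator}) holds for this $j$ with an extra factor $n^{\xi/2}$. Condition \ref{cond:one} was used nowhere else in Appendix \ref{app:one}, so (\ref{main}) holds for this $j$ with right-hand side $Cn^{-(\eta-\xi/2)}=o(n^{-\mu})$.

Under Condition \ref{cond:two}, statements (a)--(d) now follow as before. Under Condition \ref{cond:three} we obtain (a). For $j\in\cS$, the inequality $s_j\le1$ and (\ref{event}) give $|c_j^*|\ge|X_j^{*T}\bff|-\sigma n^{-\gamma}$. This proves (b), and hence (c).
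\hfill$\square$

\end{document}
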